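# Wasserstein Credible Balls of Dirichlet Posteriors: Vanishing Coverage from Dimension Three and the Sharp Inflation Factor $e$

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet posteriors contract at the minimax rate in Wasserstein distance. We show that their credible balls nevertheless miss the truth. For the Dirichlet process, the Bayesian bootstrap and fine Bayesian histograms, the coverage of the $W_1$ credible ball tends to zero in every dimension $d\ge3$, at every distribution on $[0,1]^d$ that has an absolutely continuous part. The ratio of the true error to the credible radius converges to a constant that depends only on $d$, exceeds one, and tends to $e$ as $d\to\infty$. Conversely, inflating the radius by any factor larger than $e$ restores coverage in every dimension, without regularity assumptions. The failure extends to Efron's bootstrap and, in high dimension, to every $W_p$.

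## 1 Introduction

For $p\ge1$, the Wasserstein distance between probability measures $\mu,\nu$ on $\mathbb R^d$ is

$$W_p(\mu,\nu)=\inf\big\{(\mathbb E|X-X'|^p)^{1/p}:X\sim\mu,\ X'\sim\nu\big\}.\tag{1}$$

It can compare a discrete estimate with a continuous population, so its balls can serve as confidence sets for a distribution about which nothing is assumed. Distributionally robust optimization uses them in this way (Mohajerin Esfahani & Kuhn, 2018).

We observe an i.i.d. sample $Y_1,\dots,Y_n$ from an arbitrary distribution $P_0$ on the unit cube. When $d>2p$ the minimax rate is $n^{-1/d}$, and the empirical measure attains it (Fournier & Guillin, 2015; Singh & Póczos, 2018). After work by Chae et al. (2021) and Camerlenghi et al. (2022), Jacobs et al. (TMLR) proved that the posterior of a Bayesian histogram attains it up to logarithms. Passeggeri et al. (2026) obtain the rate for the Dirichlet process. These results make the posterior as accurate as the empirical measure. A main reason to prefer a posterior, however, is that it reports its own error. We ask whether that report is correct.

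In dimension one it is. The Lipschitz functions form a Donsker class there, so the Bernstein–von Mises and bootstrap limit theorems apply (Lo, 1987; Præstgaard & Wellner, 1993; for histograms see Castillo & Nickl, 2014). Outside Donsker classes the bootstrap process has no Gaussian limit (Giné & Zinn, 1990). This does not decide coverage, because quantiles of a supremum can still be estimated correctly (Chernozhukov et al., 2014). Recent limit laws for the transport cost in higher dimension concern the uniform distribution on the torus (Feng & Mordant, 2026; Feng, 2026).

Credible balls with poor coverage are known in Gaussian sequence models (Cox, 1993; Freedman, 1999). The usual repair multiplies the radius by a sufficiently large constant (Szabó et al., 2015). For resampling, Fromont (2007) bounded the expected supremum of an empirical process by a multiple of its bootstrap counterpart, with a constant tending to $e$ for Efron's weights. To our knowledge, it was not known whether Wasserstein balls need any inflation.

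### 1.1 Contributions

Our results concern balls centered at the posterior mean.

1. **Failure (Theorem 1).** For $d\ge3$ and every nonsingular $P_0$, the true $W_1$ error divided by the credible radius converges almost surely to a constant $\rho_{d,1}>1$ that does not depend on $P_0$. Coverage vanishes even if the credibility tends rapidly to one. For each $p$, coverage in $W_p$ vanishes once $d$ is large.
2. **Sharp repair (Theorem 2).** In $W_1$, any inflation factor above $e$ gives at least nominal coverage, for every $d$ and every $P_0$ other than a point mass. No factor below $e$ does.
3. **Histograms with about $n$ bins (Theorem 3).** For the prior of Jacobs et al., coverage vanishes at some fixed, smooth, positive densities.

The failure is not caused by prior bias, and the posterior has the right asymptotic covariance. A posterior draw only reweights the sample, which moves a fraction $1/e$ of the mass. To reach a continuous $P_0$, all of the mass must move. The reweighted mass travels farther, though, and the difficulty is to show that this does not compensate in any dimension $d\ge3$. We do so by comparing two random matching constants, neither of which is known explicitly.

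Sections 2 and 3 define the posteriors, the balls and the two constants. Section 4 states the theorems and derives the main one from four lemmas. Section 5 discusses use in practice, Section 6 proves the lemmas, and Section 7 lists what remains open. Theorems 2 and 3 are proved in the appendix.

## 2 Dirichlet Posteriors

### 2.1 General Notations

Let $\Omega=[0,1)^d$, $Q_\ell=[0,\ell)^d$ and $\Delta=d^{p/2}$. We write $\lambda$ for Lebesgue measure, $\omega_d$ for the volume of the unit ball, and $P_n$ for the empirical measure. Unless stated otherwise, constants $C$ depend only on $d$ and $p$. Let $f_0$ be the density of the absolutely continuous part of $P_0$, and put

$$I=\int f_0^{1-p/d}\,d\lambda .$$

We call $P_0$ *nonsingular* if $f_0$ is not almost everywhere zero.

For measures $\mu,\nu$, at least one of them finite, $\mathcal C(\mu,\nu)$ is the least value of $\int|x-y|^p$ over plans whose marginals are at most $\mu$ and $\nu$ and whose mass is the smaller of the two total masses. For probability measures it equals $W_p^p$. Put $\mathcal C_S(\mu,\nu)=\mathcal C(\mu|_S,\nu|_S)$.

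Keeping the part of a plan that starts from $\mu\wedge\mu'$ and completing it arbitrarily shows that, for probability measures on $\Omega$,

$$|W_p^p(\mu,\nu)-W_p^p(\mu',\nu)|\le\Delta\sup_A|\mu(A)-\mu'(A)|.\tag{2}$$

For the same reason $\mathcal C_S$ is Lipschitz in total variation when $S$ is bounded.

For a signed measure $s$, let $\|s\|=\sup\{s(g):g\text{ is 1-Lipschitz},\ g(0)=0\}$. When $p=1$ and $\mu,\nu$ are finite measures on $Q_\ell$, Kantorovich–Rubinstein duality gives

$$\mathcal C(\mu,\nu)\le\|\mu-\nu\|\le\mathcal C(\mu,\nu)+\ell\sqrt d\,|\mu(Q_\ell)-\nu(Q_\ell)|.\tag{3}$$

### 2.2 Model Definition

Let $\alpha_n$ be a measure on $\Omega$ of total mass $a_n\ge0$. For $b\in\mathbb N$, let $\psi_b$ spread the mass of each of the $b^d$ congruent bins uniformly over that bin, and let $\psi_\infty$ be the identity. The *Dirichlet posterior* $\Pi_n$ is the law of $\psi_{b_n}P$, where $P$ is a Dirichlet process with parameter $\alpha_n+nP_n$. Its mean is

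$$\bar P_n=\psi_{b_n}\frac{\alpha_n+nP_n}{a_n+n}.$$

Finite $b_n$ gives the Bayesian histogram. The choice $b_n=\infty$ gives the Dirichlet process posterior, and adding $a_n=0$ gives the Bayesian bootstrap $P^*=\sum w_i\delta_{Y_i}/\sum w_i$, with i.i.d. standard exponential $w_i$. In general,

$$P=(1-V)P^*+VP',\qquad V\sim\mathrm{Beta}(a_n,n),\quad P'\sim\mathrm{DP}(\alpha_n),\tag{4}$$

with $V,P',P^*$ independent. Put $t_n=\mathbb EV=a_n/(a_n+n)$.

We treat Efron's bootstrap at the same time. There $a_n=0$, $b_n=\infty$, $P^*$ is the resampled empirical measure, and the $w_i$ are i.i.d. Poisson(1), obtained by stopping the resampling after a Poisson($n$) number of draws.

In both cases $q_i=w_i-1$ satisfies

$$\mathbb Eq=0,\qquad\mathbb Eq^2=1,\qquad\mathbb Eq^+=\mathbb Eq^-=1/e .$$

Set $s_n^\pm=n^{-1}\sum q_i^\pm\delta_{Y_i}$ and $s_n=s_n^+-s_n^-$. The measure $P^*-P_n-s_n$ has one sign, so

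$$|P^*-P_n-s_n|(\Omega)=|s_n(\Omega)|,\qquad\mathbb E|s_n(\Omega)|\le n^{-1/2}.\tag{5}$$

## 3 Credible Balls and Two Matching Constants

**Definition 1.** The *credible radius* at level $1-\gamma_n$ is
$$r_n=\inf\{r:\Pi_n(P:W_p(P,\bar P_n)\le r)\ge1-\gamma_n\}.$$
The ball inflated by $L$ is $B_n(L)=\{P:W_p(P,\bar P_n)\le Lr_n\}$. Its *coverage* is $\mathbb P(P_0\in B_n(L))$.

Let $\xi=\sum\delta_{x_i}$ be a Poisson process of unit intensity on $\mathbb R^d$, with i.i.d. marks $q_i$ as above. Put $\sigma^\pm=\sum q_i^\pm\delta_{x_i}$ and $\sigma=\sigma^+-\sigma^-$. The true error is governed by the following constant.

**Lemma 1** (Huesmann & Sturm, 2013, Theorem 1.1, equation (2), Corollaries 1.4 and 2.3). *For $d\ge3$, the limit $\beta=\lim_k2^{-kd}\,\mathbb E\,\mathcal C(\xi|_{Q_{2^k}},\lambda)$ exists and is finite. There is an essentially unique translation-equivariant map $T$, measurable with respect to $\xi$, such that $T_\#\lambda=\xi$ and $\mathbb E|T(0)|^p=\beta$.*

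By uniqueness, the law of $T(0)$ is invariant under orthogonal maps. The cost $\mathcal C(\xi|_S,\lambda)$ is superadditive in $S$, and $|T(0)|$ is at least the distance from $0$ to the nearest point of $\xi$. Hence

$$\liminf_{\ell\to\infty}\ell^{-d}\,\mathbb E\,\mathcal C(\xi|_{Q_\ell},\lambda)\ \ge\ \beta\ \ge\ \omega_d^{-p/d}\,\Gamma(1+p/d).\tag{6}$$

For $d>2p$, the credible radius is governed by $\beta^*$, and coverage by $\rho_{d,p}$, where

$$\beta^*=\limsup_{\ell\to\infty}\ell^{-d}\,\mathbb E\,\mathcal C_{Q_\ell}(\sigma^+,\sigma^-),\qquad\rho_{d,p}=(\beta/\beta^*)^{1/p}.$$

The constant $\beta^*$ is finite by Lemma 6 below. It is positive because all but $|\sigma(Q_\ell)|$ of the positive mass must move, and a fixed proportion of it sits on points with no neighbor within distance one.

## 4 Coverage Results

**Assumption 1.** *$a_n=o(n)$ and $b_n^d/n\to\infty$. The value $b_n=\infty$ is allowed.*

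**Assumption 2.** *$\gamma_n\le1/2$ and $\log(1/\gamma_n)=o(n^{1-2p/d})$.*

**Theorem 1.** *Let $d>2p$, let $P_0$ be nonsingular, and let Assumptions 1 and 2 hold.*

*(a) If $L<\rho_{d,p}$, there is $c>0$ such that, for all large $n$,*
$$\mathbb P(P_0\in B_n(L))\le\exp(-cn^{1-2p/d}).$$

*(b) We have $\rho_{d,1}>1$ for every $d\ge3$, and $\liminf_{d\to\infty}\rho_{d,p}\ge e^{1/p}$ for every $p\ge1$.*

*(c) If $p=1$ and $a_n=o(n^{1-1/d})$, then $W_1(P_0,\bar P_n)/r_n\to\rho_{d,1}$ almost surely.*

*The same statements hold for Efron's bootstrap, with $\beta^*$ defined by Poisson weights.*

In particular, for $d\ge3$, almost surely only finitely many of the $W_1$ credible balls contain $P_0$.

**Theorem 2.** *Let $p=1$ and $d\ge1$, and fix $\gamma_n=\gamma\in(0,1)$. Suppose $a_n=o(\sqrt n)$ and $b_n/\sqrt n\to\infty$. For every $P_0$ that is not a point mass and every $L>e$, the Dirichlet posterior satisfies*
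$$\liminf_n\mathbb P(P_0\in B_n(L))\ge1-\gamma .$$

Together the two theorems give, for Dirichlet posteriors,

$$1<\rho_{d,1}\le e\quad(d\ge3),\qquad\lim_{d\to\infty}\rho_{d,1}=e .$$

Thus $e$ is exactly the infimum of the inflation factors that are valid in all dimensions.

Jacobs et al. use between $n$ and $2^dn$ bins, just outside Assumption 1. Their prior is covered by the case $\kappa=1$ of the next result.

**Theorem 3.** *Let $p=1$ and $d\ge3$. There is $\eta_d>0$ with the following property. Suppose that $a_n=o(n)$, $b_n^d\ge n/\kappa$, Assumption 2 holds, and $P_0$ has a density satisfying*
$$\int\min\{\kappa^{1/d}f_0,\ f_0^{1-1/d}\}\,d\lambda\le\eta_dI.\tag{7}$$
*Then the coverage of $B_n(1)$ is at most $\exp(-cn^{1-2/d})$ for some $c>0$ and all large $n$. For every $\kappa$, some positive $C^\infty$ densities satisfy (7).*

Theorem 1 rests on four lemmas. The first two reduce the problem to the constants $\beta$ and $\beta^*$, and the last two compare those constants. Write

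$$X_n=W_p^p(\bar P_n,P_0),\qquad M_n=\int W_p^p(P,\bar P_n)\,\Pi_n(dP).$$

In Lemmas 2 and 3, assume $d>2p$, $b_n=\infty$ and $a_n=o(n)$.

**Lemma 2.** *We have $\liminf n^{p/d}\,\mathbb EX_n\ge\beta I$. If $p=1$ and $a_n=o(n^{1-1/d})$, then $n^{1/d}\,\mathbb EX_n\to\beta I$.*

**Lemma 3.** *We have $\limsup n^{p/d}\,\mathbb EM_n\le\beta^*I$. If $p=1$ and $a_n=o(n^{1-1/d})$, then $n^{1/d}\,\mathbb EM_n\to\beta^*I$.*

**Lemma 4.** *If $p=1$, then $\beta^*<\beta$ for every $d\ge3$.*

**Lemma 5.** *For every $p\ge1$, $\limsup_{d\to\infty}\beta^*/\beta\le1/e$.*

*Proof of Theorem 1.* Binning changes $W_p(\bar P_n,P_0)$ and $r_n$ by at most $2\sqrt d/b_n=o(n^{-1/d})$, so we may take $b_n=\infty$. By (2) and Lemma 7 below, or McDiarmid's inequality for Efron's bootstrap,

$$|r_n^p-M_n|\le\Delta\sqrt{\log(1/\gamma_n)/(2n)}=o(n^{-p/d}).$$

Each observation carries mass at most $1/n$ in $\bar P_n$, and expected mass at most $1/n$ in a draw from $\Pi_n$. By (2), changing one observation therefore changes $X_n$ and $M_n$ by at most $2\Delta/n$. McDiarmid's inequality puts both within $\epsilon n^{-p/d}$ of their means, except with probability $4\exp(-\epsilon^2n^{1-2p/d}/(2\Delta^2))$.

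If $L<\rho_{d,p}$ then $L^p\beta^*I<\beta I$, so Lemmas 2 and 3 with small $\epsilon$ give (a). Their second parts and the Borel–Cantelli lemma give (c). Lemmas 4 and 5 give (b). $\square$

## 5 Using Credible Balls

If $d\ge3$ and $P_0$ is known to be nonsingular, the $W_1$ radius should be multiplied by slightly more than $\rho_{d,1}$. By Theorem 1(c) this constant is distribution-free, so it can be simulated once from uniform samples. If nothing is known about $P_0$, including its intrinsic dimension, Theorem 2 justifies any factor above $e$.

A finite-sample version follows from the argument of Fromont (2007). Let $e_n=(1-1/n)^{-n}$ for $n\ge2$, and compute $M_n$ from the Bayesian bootstrap. For every $P_0$,

$$\mathbb P\Big(W_1(P_n,P_0)\le e_nM_n+3\sqrt{d\log(1/\gamma)/(2n)}\Big)\ge1-\gamma .$$

Indeed, $W_1(P_n,P_0)-e_nM_n$ has nonpositive mean by (15) below, and it has bounded differences $3\sqrt d/n$. Lemmas 2, 3 and 5, with the concentration used above, show that no dimension-free constant below $e$ can replace $e_n$.

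## 6 Proofs of Auxiliary Lemmas

### 6.1 Technical Tools

The first tool is a form of the standard dyadic bound (Dereich et al., 2013; Weed & Bach, 2019).

**Lemma 6** (Multiresolution bound). *Let $Q$ be a cube of side $h$, and let $\mathcal S_k$ be its partition into $2^{kd}$ equal cubes. For finite measures $\mu,\nu$ and $K\ge0$,*

$$\mathcal C_Q(\mu,\nu)\le\sum_{S\in\mathcal S_K}\mathcal C_S(\mu,\nu)+\sum_{k=1}^K(2^{1-k}h\sqrt d)^p\sum_{S\in\mathcal S_k}|\mu(S)-\nu(S)|.\tag{8}$$

*Suppose $d>2p$ and $\mu,\nu$ are random. If a measure $H$ and a number $n>0$ satisfy $\mathbb E\mu(Q)\le H(Q)$ and $\mathbb E(\mu(S)-\nu(S))^2\le H(S)/n$ for all dyadic subcubes $S$, then*

$$\mathbb E\,\mathcal C_Q(\mu,\nu)\le Ch^p\min\{H(Q),\ n^{-p/d}H(Q)^{1-p/d}\}.\tag{9}$$

*Proof.* An optimal plan in a child $S$ of $Q$ leaves mass $|\mu(S)-\nu(S)|$ unmatched. Match as much of this as possible within $Q$, and iterate. This gives (8).

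Now use $\mathcal C_S\le\operatorname{diam}(S)^p\mu(S)$ and Cauchy–Schwarz. The mean of (8) is at most
$$Ch^p\Big(2^{-Kp}H(Q)+\sqrt{H(Q)/n}\,\sum_{k=1}^K2^{k(d/2-p)}\Big).$$
Take the largest $K$ with $2^{Kd}\le\max(1,nH(Q))$. $\square$

**Lemma 7** (Dirichlet concentration). *Let $P$ be a Dirichlet process whose parameter has mass $m$. Let $\Phi$ be bounded and measurable, and suppose that moving an atom of mass $v$ changes $\Phi$ by at most $\delta v$. Then each tail of $\Phi(P)-\mathbb E\Phi(P)$ beyond $t$ has probability at most $\exp(-2mt^2/\delta^2)$.*

*Proof.* Draw $Z_1,Z_2,\dots$ i.i.d. from $P$. The martingale $\mathbb E[\Phi(P)\mid Z_1,\dots,Z_k]$ converges to $\Phi(P)$. Given $Z_1,\dots,Z_k$, conjugacy represents $P$ as $(1-U)\tilde P+U\delta_{Z_k}$, where $\mathbb EU=1/(m+k)$ and the law of $(U,\tilde P)$ does not involve $Z_k$. So the $k$th increment ranges over an interval of length at most $\delta/(m+k)$. Apply the Azuma–Hoeffding inequality with $\sum_{k\ge1}(m+k)^{-2}\le1/m$. $\square$

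For a cube $S$, let $D_S(s)$ be the supremum of $s(g)$ over 1-Lipschitz functions $g$ on $\mathbb R^d$ that vanish outside $S$. The next lemma uses the partitioning method of Barthe & Bordenave (2013) and Dereich et al. (2013).

**Lemma 8** (Localization). *Let $d>2p$.*

*(i) If $(\mu_n,\nu_n;\mu,\nu)$ is $(P_n,P_0;\xi,\lambda)$ or $(s_n^+,s_n^-;\sigma^+,\sigma^-)$, then*
$$\limsup_nn^{p/d}\,\mathbb E\,\mathcal C(\mu_n,\nu_n)\le I\,\limsup_\ell\ell^{-d}\,\mathbb E\,\mathcal C_{Q_\ell}(\mu,\nu).$$

*(ii) If $t_n\to0$, then $\liminf_nn^{p/d}\,\mathbb E\,\mathcal C((1-t_n)P_n,P_0)\ge\beta I$.*

*(iii) If $p=1$, then $\liminf_nn^{1/d}\,\mathbb E\|s_n\|\ge I\,\liminf_\ell\ell^{-d}\,\mathbb ED_{Q_\ell}(\sigma)$.*

*Proof.* Fix $\theta>0$ and choose $K=K_n$ with $\theta\le n2^{-Kd}<2^d\theta$. Pass to a subsequence that attains the limit in question and along which $n2^{-Kd}\to\theta'$. Let $S_n(x)\in\mathcal S_K$ be the dyadic cube containing $x$.

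Fix $x$ with $f_0(x)>0$, put $\ell(x)=(\theta'f_0(x))^{1/d}$, and rescale space so that $S_n(x)$ becomes $Q_{\ell(x)}$. For almost every such $x$, the differentiation theorem shows that the image of $nP_0$ converges to $\lambda$ in total variation on bounded sets. By Poisson approximation, the law of the marked sample in $S_n(x)$ then converges in total variation to that of the marked Poisson process in $Q_{\ell(x)}$.

Let $G_S$ be a cost attached to the cube $S$, homogeneous of degree one in mass and degree $p$ in space. Then
$$n^{p/d}\sum_{S\in\mathcal S_K}\mathbb EG_S=\int_\Omega u_n,\qquad u_n(x)=n^{p/d}2^{Kd}\,\mathbb EG_{S_n(x)}.$$
Moreover, $u_n(x)$ equals $(1+o(1))f_0(x)^{1-p/d}\ell(x)^{-d}$ times the mean of the rescaled cost, in which masses are multiplied by $n$.

(i) Take $G_S=\mathcal C_S(\mu_n,\nu_n)$. The rescaled cost has bounded second moments and is continuous in total variation. Hence $u_n(x)\to f_0(x)^{1-p/d}\varphi(\ell(x))$, where $\varphi(\ell)=\ell^{-d}\mathbb E\,\mathcal C_{Q_\ell}(\mu,\nu)$.

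By (9), $\varphi$ is bounded and $u_n(x)\le C(2^{Kd}P_0(S_n(x)))^{1-p/d}$. Thus $u_n\to0$ almost everywhere on $\{f_0=0\}$, and $u_n$ is bounded in $L^{d/(d-p)}$, so it is uniformly integrable. The second sum in (8) has mean at most $C\theta^{p/d-1/2}n^{-p/d}$. The limit superior is therefore at most
$$\int f_0^{1-p/d}\sup_{\ell^d\ge\theta f_0}\varphi(\ell)\,d\lambda+C\theta^{p/d-1/2}.$$
Let $\theta\to\infty$.

(ii) The cost is at least $\sum_SG_S$, with $G_S=\mathcal C((1-t_n)P_n|_S,P_0)$. If $\nu_n\to\lambda$ in total variation on bounded sets and $\mu$ is a fixed finite point configuration, then $\liminf\mathcal C(\mu,\nu_n)\ge\mathcal C(\mu,\lambda)$. This holds because plans of bounded cost are tight and their limits are admissible. Fatou's lemma gives
$$\liminf u_n(x)\ge f_0(x)^{1-p/d}\ell(x)^{-d}\,\mathbb E\,\mathcal C(\xi|_{Q_{\ell(x)}},\lambda).$$
Apply Fatou's lemma in $x$, let $\theta\to\infty$, and use (6).

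(iii) Admissible test functions on disjoint cubes add up to a 1-Lipschitz function, so $\|s_n\|\ge\sum_SD_S(s_n)$. Take $G_S=D_S(s_n)$ and apply Fatou's lemma as in (ii). $\square$

The last tool bounds the cost in a cube by the cost of a stationary flow. Huesmann & Wachtel (2026) use a comparison with stationary transport to remove boundary conditions in matching problems. We prove the version needed here.

**Lemma 9** (Stationary flows). *Let $p=1$ and $d\ge3$, let $(\mu,\nu)$ be $(\xi,\lambda)$ or $(\sigma^+,\sigma^-)$, and put $s=\mu-\nu$. Suppose $J$ is a random vector measure, jointly stationary with $(\mu,\nu)$, such that $\mathbb E|J|(Q_1)\le c$ and*
$$s(g)=\int\nabla g\cdot dJ\quad\text{for all }g\in C_c^\infty(\mathbb R^d).\tag{10}$$
*Then $\limsup_\ell\ell^{-d}\,\mathbb E\,\mathcal C_{Q_\ell}(\mu,\nu)\le c$.*

*Proof.* Replacing $J$ by $\mathbb E[J\mid\mu,\nu]$ preserves the hypotheses and makes $J$ an equivariant function of $(\mu,\nu)$, hence ergodic. The law of $(\mu,\nu)$ is invariant under $x\mapsto-x$. Averaging this function with its conjugate under that reflection also makes $\mathbb EJ=0$.

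Take a smooth $\chi$ with $0\le\chi\le1$, compactly supported in $(0,1)^d$, and equal to one on $\Omega$ outside a set of volume $\eta$. Put $\chi_\ell=\chi(\cdot/\ell)$. By (3), and by (9) with $n=1$ and $H=\lambda|_{\{\chi_\ell\ne1\}}$,
$$\mathbb E\|(1-\chi_\ell)s|_{Q_\ell}\|\le C\eta^{1-1/d}\ell^d+C\ell^{1+d/2}.$$

For smooth 1-Lipschitz $g$ with $g(0)=0$, (10) gives
$$s(\chi_\ell g)\le|J|(Q_\ell)+\int g\nabla\chi_\ell\cdot dJ .$$
The field $g\nabla\chi_\ell$ is bounded by $C_\chi$ and is $(C_\chi/\ell)$-Lipschitz, uniformly in $g$. Cut $Q_\ell$ into $k^d$ equal cubes $S$ and freeze the field on each. The last integral is then at most $C_\chi\big(k^{-1}|J|(Q_\ell)+\sum_S|J(S)|\big)$. For fixed $k$, the ergodic theorem gives $\mathbb E|J(S)|=o(\ell^d)$. Let $\ell\to\infty$, then $k\to\infty$, then $\eta\to0$, and use (3). $\square$

Pairs of maps produce such flows. Given jointly equivariant random maps $A,B$, superpose the oriented segments from $B(x)$ to $A(x)$:
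$$J=\int\!\!\int_0^1(A(x)-B(x))\,\delta_{B(x)+t(A(x)-B(x))}\,dt\,dx .$$
Integration along the segments and Fubini's theorem give

$$\int\nabla g\cdot dJ=(A_\#\lambda-B_\#\lambda)(g),\qquad\mathbb E|J|(Q_1)\le\mathbb E|A(0)-B(0)|.\tag{11}$$

### 6.2 Proof of Lemma 2

Since $\bar P_n\ge(1-t_n)P_n$, we have $X_n\ge\mathcal C((1-t_n)P_n,P_0)$. Lemma 8(ii) gives the first claim.

Under the conditions of the second claim, $X_n\le W_1(P_n,P_0)+o(n^{-1/d})$. Apply Lemma 8(i), and then Lemma 9 with the flow (11) for $A=T$ and $B=\mathrm{id}$. $\square$

### 6.3 Proof of Lemma 3

*Upper bound.* In (4), replacing $V$ by $t_n$ costs at most $\Delta\,\mathbb E|V-t_n|\le\Delta n^{-1/2}$, by (2). Joint convexity of $W_p^p$ then gives
$$\mathbb EM_n\le\mathbb EW_p^p(P^*,P_n)+t_n\,\mathbb EW_p^p(P',\alpha_n/a_n)+\Delta n^{-1/2},$$
where the middle term is absent if $a_n=0$. Since $\operatorname{Var}P'(S)\le\mathbb EP'(S)/(a_n+1)$, (9) bounds that term by $Ca_n^{1-p/d}/n=o(n^{-p/d})$.

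Let $\mu'\le s_n^+$ and $\nu'\le s_n^-$ be the marginals of a plan attaining $\mathcal C(s_n^+,s_n^-)$. As $s_n^-\le P_n$, the measure $\tilde P=P_n+\mu'-\nu'$ is a probability measure, and $W_p^p(\tilde P,P_n)\le\mathcal C(s_n^+,s_n^-)$. It differs from $P_n+s_n$ by mass $|s_n(\Omega)|$. By (2) and (5),
$$\mathbb EW_p^p(P^*,P_n)\le\mathbb E\,\mathcal C(s_n^+,s_n^-)+\Delta n^{-1/2}.$$
Lemma 8(i) completes the upper bound.

*Lower bound for $p=1$.* By (4) and (5), $\mathbb EM_n=\mathbb E\|s_n\|+o(n^{-1/d})$. In view of Lemma 8(iii), it suffices to prove
$$\beta^*\le c:=\liminf_\ell\ell^{-d}\,\mathbb ED_{Q_\ell}(\sigma).$$

The Hahn–Banach and Riesz theorems give a vector measure $J_\ell$ on $Q_\ell$, of mass at most $D_{Q_\ell}(\sigma)$, that satisfies (10) for test functions supported inside $Q_\ell$. Choose it measurably. Translate $(\sigma^+,\sigma^-,J_\ell)$ by $-U$, with $U$ uniform on $Q_\ell$ and independent of everything else.

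The translated flow has expected total variation at most $\lambda(A)\,\ell^{-d}\mathbb ED_{Q_\ell}(\sigma)$ in any set $A$. Along a sequence attaining $c$, the positive and negative parts of its coordinates are therefore tight in the vague topology. Take a limit in law $(\sigma^+,\sigma^-,J)$.

The limit is stationary, because a fixed translation changes the law of $U$ by $o(1)$ in total variation. It satisfies (10), because any fixed compact set lies inside $Q_\ell-U$ with probability tending to one. Lower semicontinuity gives $\mathbb E|J|(Q_1)\le c$. Lemma 9 now gives $\beta^*\le c$. $\square$

### 6.4 Proof of Lemma 4

We construct two flows for $\sigma$. In dimension three the proof uses both. Write
$$R_d=\omega_d^{-1/d}\,\Gamma(1+1/d)$$
for the mean distance from $0$ to the nearest point of $\xi$. Let $\vartheta,\vartheta'$ be independent and uniform on the unit sphere.

*Step 1: the Coulomb flow.* Coulomb fields are a standard tool in matching (Caracciolo et al., 2014; Ambrosio et al., 2019), and the law computed below is Holtsmark's (see Chandrasekhar, 1943). Put
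$$E(x)=\frac{x}{d\,\omega_d|x|^d},\qquad F(x)=\sum_iq_iE(x-x_i).$$
The kernel is integrable near zero and square integrable at infinity, and $\mathbb Eq=0$. So the partial sums over expanding balls converge in mean, locally in $L^1$. As $\operatorname{div}E=\delta_0$, the flow $J=-F\lambda$ satisfies (10).

Let $\tau=d/(d-1)$. The set $\{|E|>v\}$ has volume $(d\omega_d^{1/d}v)^{-\tau}$, and $E$ is odd. The Poisson exponential formula therefore gives
$$-\log\mathbb Ee^{iz\cdot F(0)}=\int\mathbb E[1-\cos(qz\cdot E(y))]\,dy=\frac{A_\tau\,\mathbb E|q|^\tau\,\mathbb E|\vartheta_1|^\tau}{(d\omega_d^{1/d})^\tau}\,|z|^\tau,$$
where
$$A_\tau=\int_0^\infty(1-\cos v)\,\tau v^{-\tau-1}dv=\frac{\pi}{2\Gamma(\tau)\sin(\pi\tau/2)}.$$
A variable with characteristic function $e^{-|z|^\tau}$ has absolute mean $\frac2\pi\Gamma(1-1/\tau)=\frac2\pi\Gamma(1/d)$. By isotropy, $\mathbb E|F(0)|=\mathbb E|F_1(0)|/\mathbb E|\vartheta_1|$. Lemma 9 yields

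$$\beta^*\le h_dR_d,\qquad h_d=\frac2\pi\,\frac{(A_\tau\,\mathbb E|q|^\tau\,\mathbb E|\vartheta_1|^\tau)^{1/\tau}}{\mathbb E|\vartheta_1|}.\tag{12}$$

*Step 2: a flow built from $T$.* Slice the marks into layers:
$$\sigma^\pm=\int_0^\infty\xi_t^\pm\,dt,\qquad\xi_t^\pm=\sum_i\mathbf 1\{q_i^\pm>t\}\,\delta_{x_i}.$$
The layer $\xi_t^\pm$ is Poisson with intensity $u_\pm(t)=\mathbb P(q^\pm>t)$, and the positive layers are independent of the negative ones. Rescaling Lemma 1 gives maps $T_t^\pm$ with
$$(T_t^\pm)_\#\lambda=\xi_t^\pm/u_\pm(t),\qquad\mathbb E|T_t^\pm(0)|=\beta\,u_\pm(t)^{-1/d}.$$

The measures $u_+(s)\,ds$ and $u_-(t)\,dt$ both have mass $1/e$. Let $m$ be their monotone coupling. Integrate the flows (11) for the pairs $(T_s^+,T_t^-)$ against $m(ds,dt)$. The result satisfies (10) for $\sigma$, so
$$\beta^*\le\int\mathbb E|T_s^+(0)-T_t^-(0)|\,m(ds,dt).$$
Ambrosio et al. (2019) use the same gluing of two independent maps for the quadratic cost.

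The vectors $A=T_s^+(0)$ and $B=T_t^-(0)$ are independent and isotropic. For $a\ge b\ge0$ we have $|a\vartheta-b\vartheta'|\le a-b+b|\vartheta-\vartheta'|$. Hence, with $c_d=2-\mathbb E|\vartheta-\vartheta'|$,
$$\mathbb E|A-B|\le\mathbb E|A|+\mathbb E|B|-c_d\,\mathbb E\min(|A|,|B|).$$
Both $A$ and $B$ are points of the Poisson process $\xi_s^++\xi_t^-$. So the last expectation is at least $R_d(u_+(s)+u_-(t))^{-1/d}$, and

$$\beta^*\le\Lambda_d\,\beta-g_dR_d,\tag{13}$$

where
$$\Lambda_d=\int_0^\infty\big(u_+^{1-1/d}+u_-^{1-1/d}\big)\,dt,\qquad g_d=c_d\int(u_+(s)+u_-(t))^{-1/d}\,m(ds,dt).$$
Eliminating $R_d$ between (12) and (13) gives

$$\frac{\beta}{\beta^*}\ge\frac{1+g_d/h_d}{\Lambda_d}.\tag{14}$$

*Step 3: dimensions $d\ge4$.* Here $1<\tau\le4/3$, so $\Gamma(\tau)>0.88$, $\sin(\pi\tau/2)\ge\sqrt3/2$ and $A_\tau<2.062$. Also $\mathbb E|q|^\tau\le1$, and
$$(\mathbb E|\vartheta_1|^\tau)^{1/\tau}\le d^{-1/2}\le\sqrt{\pi/2}\;\mathbb E|\vartheta_1| .$$
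Thus $h_d<1.65$. Since $c_d\ge2-\sqrt2$ and $u_++u_-\le1$, we have $g_d\ge(2-\sqrt2)/e>0.215$.

Finally $\Lambda_d\le\Lambda_4$. For exponential weights, $u_+(s)=e^{-1-s}$ and $u_-(t)=(1-e^{t-1})^+$, so Jensen's inequality gives $\Lambda_4\le(\frac43+1)e^{-3/4}<1.11$. For Poisson weights,
$$\Lambda_4=e^{-3/4}+\sum_{k\ge2}\mathbb P(w\ge k)^{3/4}=1.062\ldots$$
In both cases (14) is at least $1.13/1.11>1$.

*Step 4: dimension three.* Now $\vartheta_1$ is uniform on $[-1,1]$ and $A_{3/2}=\sqrt{2\pi}$. Therefore
$$c_3=\frac23,\qquad h_3=\frac4\pi\Big(\frac{8\pi}{25}\Big)^{1/3}(\mathbb E|q|^{3/2})^{2/3}.$$

For exponential weights put $z=1-t$. The monotone coupling equates tail masses, which reads $e^{-1-s}=z-1+e^{-z}$. Hence $u_+(s)+u_-(t)=z$ and $dm=(1-e^{-z})\,dz$. The three quantities are explicit series:

$$\mathbb E|q|^{3/2}=\frac1e\Big(\Gamma(5/2)+\sum_{k\ge0}\frac1{k!\,(k+5/2)}\Big)=0.7961\ldots,$$

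$$\Lambda_3=\frac32e^{-2/3}+\sum_{k\ge0}\frac{(1-1/e)^{k+5/3}}{k+5/3}=1.2649\ldots,$$

$$g_3=\frac23\sum_{k\ge1}\frac{(-1)^{k+1}}{k!\,(k+2/3)}=0.3002\ldots$$

Thus $h_3<1.096$, and (14) exceeds $(1+0.300/1.096)/1.265>1.006$.

For Poisson weights, $\mathbb E|q|^{3/2}=0.836\ldots$, so $h_3<1.133$. Also
$$\Lambda_3=e^{-2/3}+\sum_{k\ge2}\mathbb P(w\ge k)^{2/3}=1.215\ldots$$
The bound $u_++u_-\le1-1/e$ gives $g_3>0.285$. So (14) exceeds $1.02$. $\square$

### 6.5 Proof of Lemma 5

We match almost all of the mass within balls of volume $v=d$. In high dimension their radius $r=(v/\omega_d)^{1/d}$ is close to the nearest-neighbor distance, a fact that also underlies Talagrand (1992).

Let $S^\pm(x)=\sigma^\pm(\{y:|y-x|\le r\})$. Send from $x_i$ to $x_j$ the mass
$$m_{ij}=\frac{q_i^+q_j^-\,\mathbf 1\{|x_i-x_j|\le r\}}{\max\{S^-(x_i),S^+(x_j)\}},\qquad 0/0:=0 .$$
Then $\sum_jm_{ij}\le q_i^+$ and $\sum_im_{ij}\le q_j^-$.

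By the Mecke formula, this plan has a mean density $k(x,y)$ that depends only on $|x-y|$. For $|x-y|\le r$ we have $k=e^{-2}\,\mathbb E[1/Z]$, where $Z$ is the denominator with the two inserted marks size-biased. Those marks have total mean $e\,\mathbb Eq^2=e$. The other points contribute to each of $S^\pm$ a sum of mean $v/e$ and variance at most $v$. Thus
$$\mathbb EZ\le v/e+2\sqrt v+e=(\sqrt v+e)^2/e .$$
By Jensen's inequality, the matched mass per unit volume is at least
$$e^{-1}(1+e/\sqrt v)^{-2}\ge e^{-1}-2/\sqrt v .$$

Keep only the pairs with both ends in $Q_\ell$. Their mean cost is at most $r^p\ell^d/e$. Let $\sigma'=\sum_{x_i\in Q_\ell}q_i'\delta_{x_i}$ be the unmatched remainder. Its positive part has mean mass at most $2\ell^d/\sqrt v+o(\ell^d)$.

We have $|q_i'|\le|q_i|$, and $q_i'$ depends only on the points within distance $2r$ of $x_i$. Given $x_i=x$, its mean is
$$\mathbb Eq-\int_{Q_\ell}(k(x,y)-k(y,x))\,dy=0 .$$
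Pairs farther apart than $4r$ therefore contribute nothing to the second moment, and
$$\mathbb E\,\sigma'(S)^2\le(1+4^dv)\,\lambda(S).$$

Apply (8) to the positive and negative parts of $\sigma'$, stopping at cubes whose side lies in $[8,16)$. Letting $\ell\to\infty$,
$$\beta^*\le\frac{r^p}e+(16\sqrt d)^p\Big(\frac2{\sqrt v}+\sqrt{2v}\sum_{j\ge1}2^{-j(d/2-p)}\Big).$$
Since $v=d$ and $\omega_d^{-1/d}\ge\sqrt{d/(2\pi e)}$, the right side is $(e^{-1}+o(1))\,\omega_d^{-p/d}$ as $d\to\infty$. Compare with (6). $\square$

## 7 Conclusions

Minimax contraction does not make Wasserstein credible balls into confidence sets. From dimension three on, Dirichlet posteriors understate their $W_1$ error at nonsingular distributions by a factor that depends only on the dimension. The sharp dimension-free correction is $e$.

Three cases are not settled here. We do not determine the coverage of the uninflated ball in dimension two, where all scales contribute to the cost (see Armegioiu et al., 2026). For $p>1$ we prove $\rho_{d,p}>1$ only for large $d$. For histograms with about $n$ bins we prove failure only under (7). Our lower bounds on $\rho_{d,1}$ in low dimension are also not meant to be sharp.

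## 8 Appendix

### 8.1 Proof of Theorem 2

*Step 1: a convex comparison.* This step is Fromont's argument, which we need with both signs. Let $P_m^*$ be the Bayesian bootstrap of $m$ observations from any law $H$, with empirical measure $P_m$. Then $P_m^*-P_m=\sum c_i\zeta_i$, where the $\zeta_i=\delta_{Y_i}-H$ are i.i.d. and centered. The $c_i$ are centered Dirichlet weights, independent of the $\zeta_i$, and $\mathbb E\sum c_i^\pm=(1-1/m)^m$.

Apply Jensen's inequality three times: integrate out the $\zeta_i$ whose coefficients have one given sign, average over permutations of the $\zeta_i$, and average over $c$. Shrinking a centered variable decreases convex expectations. So for continuous convex $F$ and $|u|\le(1-1/m)^m$,

$$\mathbb EF(P_m^*-P_m)\ge\mathbb EF\big(u(P_m-H)\big).\tag{15}$$

*Step 2: coarse and fine parts.* By (4), the prior and the binning change all distances by $o_{\mathbb P}(n^{-1/2})$, under the joint law of the data and the posterior draw. Fix $L'\in(e,L)$ and a small $\eta>0$. Below, constants $C$ may depend on $L$ but not on $\eta$.

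Partition $\Omega$ into finitely many cells $S$ of diameter at most $\delta=\eta^2$, and discard the $P_0$-null ones. Let $P_S=P_0(\cdot\mid S)$, let $N=(N_S)$ be the cell counts, and let $P_{n,S}$ be the empirical measure within $S$. Dirichlet aggregation gives $P^*=\sum_SU_SP_S^*$, where $P_S^*$ is the Bayesian bootstrap within $S$. Given $N$, the vector $U$ is Dirichlet($N$) and independent of everything within cells. Define

$$G=\sum_S\Big(\frac{N_S}n-P_0(S)\Big)P_S,\qquad Z=\sum_S\frac{N_S}n(P_{n,S}-P_S),$$
$$G^*=\sum_S\Big(U_S-\frac{N_S}n\Big)P_S,\qquad Z^*=\sum_S\frac{N_S}n(P_S^*-P_{n,S}).$$

Then $P_n-P_0=G+Z$. Also $P^*-P_n=G^*+Z^*+o_{\mathbb P}(n^{-1/2})$, because $\|P_S^*-P_S\|\to0$ in probability.

For a fixed signed measure $g$, put
$$\Phi_N(g)=\mathbb E\big[\|g+Z\|\mid N\big],\qquad\Phi_N^*(g)=\mathbb E\big[\|g+Z^*\|\mid N\big].$$
Moving an observation within its cell changes $\|g+Z\|$, and the posterior mean of $\|g+Z^*\|$, by at most $2\delta/n$. By Lemma 7, the weights within $S$ contribute variance at most $C\delta^2N_S/n^2$. The Efron–Stein inequality thus bounds both variances given $N$ by $C\delta^2/n$, uniformly in $g$.

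Given $N$, the measure $G$ is fixed and $G^*$ is independent of $Z^*$. Hence, except with joint probability $C\eta^2+o(1)$, a posterior draw $P$ satisfies

$$W_1(\bar P_n,P_0)\le\Phi_N(G)+\frac\eta{\sqrt n},\qquad W_1(P,\bar P_n)\ge\Phi_N^*(G^*)-\frac\eta{\sqrt n}.\tag{16}$$

When all $N_S$ are large, we may apply (15) cell by cell, with $u=1/L'$ throughout or $u=-1/L'$ throughout. Since $\Phi_N$ is convex,

$$L'\Phi_N^*(g)\ge\max\{\Phi_N(L'g),\Phi_N(-L'g)\}\ge\Phi_N(g).\tag{17}$$

*Step 3: comparing quantiles.* The measure $nZ$ is a sum of $N_S$ independent centered terms from each cell. Let $\Phi_n$ be the deterministic function obtained by using $\lfloor nP_0(S)\rfloor$ terms instead. A sum of $k$ such terms has expected norm $o(k)$, so $\sup_g|\Phi_N(g)-\Phi_n(g)|=o_{\mathbb P}(n^{-1/2})$.

The finite-dimensional vector $\sqrt nG$ converges in law to a Gaussian vector $\mathbb G$. Conditionally on the data, $\sqrt nG^*$ has the same limit almost surely. The functions $F_n(g)=\sqrt n\,\Phi_n(g/\sqrt n)$ are 1-Lipschitz. Let $z_n$ be the $(1-\gamma-2\eta)$-quantile of $F_n(\mathbb G)$.

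By (16), (17) and Markov's inequality, the following holds for all $x$, with probability at least $1-C\eta-o(1)$:
$$\Pi_n\big(\sqrt n\,L'W_1(P,\bar P_n)\le x\big)\le\mathbb P\big(F_n(\mathbb G)\le x+C\eta\big)+2\eta .$$
On that event $z_n\le\sqrt nL'r_n+C\eta$. The first half of (16) gives $\sqrt nW_1(\bar P_n,P_0)\le z_n+C\eta$ with probability at least $1-\gamma-C\eta-o(1)$. Therefore
$$\liminf_n\mathbb P\big(W_1(\bar P_n,P_0)\le L'r_n+C\eta/\sqrt n\big)\ge1-\gamma-C\eta .$$

Some coordinate has positive variance under $P_0$. Its mean under $P$ is asymptotically normal under the posterior, and its deviation from the mean under $\bar P_n$ is at most $W_1(P,\bar P_n)$. So $\mathbb P(\sqrt nr_n\ge c_0)\to1$ for some $c_0=c_0(P_0,\gamma)>0$. Once $C\eta<(L-L')c_0$, the additive term is absorbed by $(L-L')r_n$. Let $\eta\to0$. $\square$

### 8.2 Proof of Theorem 3

We show that binning changes $\mathbb EX_n$ and $\mathbb EM_n$ only slightly. We may assume that $b=b_n$ is finite. Let $\Psi=\psi_b-\mathrm{id}$, and let $f_b$ be the density of $\psi_bP_0$. Then $f_b\to f_0$ in $L^1$, so $\|\Psi P_0\|=o(1/b)$.

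For any signed measure $s$ we have $\|\Psi s\|\le\sqrt d\,|s|(\Omega)/b$. By (4) and (5), the effect of $\Psi$ on the prior and normalization terms thus has mean $o(1/b)=o(n^{-1/d})$.

It remains to bound $\mathbb E\|\Psi(\mu-\nu)\|$ for $(\mu,\nu)=(P_n,P_0)$ and $(s_n^+,s_n^-)$. A 1-Lipschitz function differs from its average over a bin $S$ by at most $\sqrt d/b$. So that bin contributes at most $\mathcal C_S(\mu,\nu)+\sqrt d\,|\mu(S)-\nu(S)|/b$. Using (9) and the bound $\mathbb E|\mu(S)-\nu(S)|\le\min\{2P_0(S),\sqrt{P_0(S)/n}\}$,

$$\mathbb E\|\Psi(\mu-\nu)\|\le\frac Cb\sum_S\min\{P_0(S),\,n^{-1/d}P_0(S)^{1-1/d}\}\le Cn^{-1/d}\int\min\{\kappa^{1/d}f_b,\,f_b^{1-1/d}\}\,d\lambda .$$

Under (7), both means therefore differ from their unbinned values by at most $(C\eta_dI+o(1))\,n^{-1/d}$. By Lemma 4 we can choose $\eta_d$ with $2C\eta_d<\beta-\beta^*$. Binning contracts total variation, so the concentration argument of Theorem 1 applies unchanged. With Lemmas 2 and 3 it gives the coverage bound.

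Finally, take $f_0=\epsilon+(1-\epsilon)g$, where $g$ is a smooth density supported on a set of volume $v$. The left side of (7) is at most $\kappa^{1/d}\epsilon+v^{1/d}$, while $I\ge\epsilon^{1-1/d}$. So (7) holds when first $\epsilon$ and then $v$ are small. $\square$
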